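# Shuffle Privacy Amplification for Data-Dependent and Correlated Random Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shuffling amplifies local differential privacy even when the number of participants is random. The bounds of Wang et al. for this setting protect the value of a user who is known to participate. In mobile applications, however, participation itself depends on private data and is correlated across users. In this work, we prove an amplification theorem that protects the value and the participation together, for single-message protocols with a common pure locally private randomizer. It requires a large population whose distribution changes little when one user is inserted. We verify this condition, under explicit size assumptions, for strongly Rayleigh participation and for Ising populations with bounded fields and interactions. For strongly Rayleigh populations in the moderate-deviation regime, the bound is asymptotically within a factor $\sqrt2$ of optimal, and its leading constant is optimal when the population is also exchangeable. For add/remove privacy in exchangeable populations, we find the exact worst-case privacy curve at all parameters. Finally, for value privacy with only the mean and variance of the population size known, we locate the sharp variance threshold beyond which the central privacy loss no longer vanishes.**

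***Index Terms*—Differential privacy, negative dependence, privacy amplification, random population, shuffle privacy.**

## I. Introduction

In the shuffle model, each user sanitizes a value with an $\epsilon_l$-locally private randomizer, and a shuffler removes the order of the messages. The server's view then satisfies $(\epsilon_c,\delta)$-differential privacy with $\epsilon_c$ much smaller than $\epsilon_l$ [2]–[5].

Wang et al. [1] extended this phenomenon to random populations. Write $r=e^{\epsilon_l}$. For a binomial or Poisson population of mean $\mu$, their Theorems 1 and 2 give, to leading order,
$$\epsilon_c\approx\sqrt{\frac{2\log(4/\delta)}{\mu}\cdot\frac{4r(r-1)^2}{(r+1)^2}}. \tag{1}$$
This guarantee is conditional on the user taking part. Yet whether a phone visits a base station may depend on the very value it reports. Two simple responses are inadequate:

a) *Treating participation as public.* This gives no protection when participation determines the value.

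b) *Relying on the population size.* One may hope that a fluctuating count hides one extra user. But even with a binomial count, the messages can reveal participation almost surely (Proposition 1).

In this work, a user participates with probability $s$ on one value and with probability $t$ on another. For sufficiently large smooth populations (Definition 1), we prove a bound with leading term
$$\epsilon_c\approx\sqrt{2V\log\frac{\sqrt V}{\delta}},\qquad V=(s-t)^2v+\frac{\max\{s,t\}^2\chi_*}{\mu}, \tag{2}$$
where $\chi_*=\max\{(r-1)^2/r,\ 2(r-1)^2/(r+2)\}$, and $v$ measures how visible the insertion of one user is. The setting of [1] is the case $s=t=1$, in which (2) is below (1) for every $r>1$. Our main interest is in $s\ne t$ and in correlated decisions. The contributions are as follows:

I. We prove (2) for smooth populations, with a non-asymptotic error term (Theorem 1).

II. We establish smoothness, under size assumptions, for strongly Rayleigh populations (Theorem 2). We do the same for bounded Ising populations that are independent of the protected user (Theorem 4).

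III. We determine the exact worst-case add/remove privacy curve of every finite exchangeable population (Theorem 3).

IV. We prove a moderate-deviation lower bound for every strongly Rayleigh population (Theorem 5). It matches the upper bound within $\sqrt2$. The leading constants agree if the population is exchangeable, if $s=t$, or if $\epsilon_l\le\log2$.

V. For $s=t=1$, we sharpen the mean–variance theorem of [1] to a threshold result (Theorem 6).

Section II reviews related works and Section III gives preliminaries. Section IV proves the amplification bounds, and Section V the lower bounds. Section VI treats bounded mean and variance. Section VII concludes.

## II. Related Works

### A. Shuffle Privacy Amplification

After [2], [3], the privacy blanket [4] expressed the privacy curve through a sum of independent variables, and the clone reduction [5] gave the optimal order for a fixed population. A stronger reduction appears in [6], where an erratum restricts the class of randomizers. Su et al. [7] identify the best decomposition-based bound. Takagi and Liew [8] and Shvets [9] obtain Gaussian asymptotics for a given randomizer. The variance in our Lemma 1, at $s=t=1$, is the quantity behind the upper shuffle index of [8]. These results compare datasets with equally many messages.

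### B. Random Participation

Random check-ins [10] and shuffled check-ins [11] use independent, data-independent decisions. The closest work on observable counts is by Feldman, McMillan and Talwar [12]. They add a random number of dummies and condition on the count, so that a removed user is replaced by a dummy. Our reduction has the same form, but the replacement is a real user supplied by the participation law. Couplings of this general kind are standard for subsampling [14].

We borrow several other ideas. Lemma 2(a) is the averaged likelihood ratio of [4] and of random allocation [13], and Lemma 2(b) uses a blanket component. At a fixed count, the comparison in Theorem 3 is the random-allocation domination of [13]. The extreme-point argument in Lemma 1 follows [15]. The tilting argument in Theorem 2 is from [19], and the concentration argument in Theorem 4 is in the style of [21].

## III. Preliminaries

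### A. Differential Privacy

For a finite signed measure $\sigma$, let $\|\sigma\|_+$ be the mass of its positive part. This functional is subadditive and does not increase under post-processing. Laws $O,O'$ are *$(\epsilon,\delta)$-indistinguishable* if $\|O-e^\epsilon O'\|_+\le\delta$ and $\|O'-e^\epsilon O\|_+\le\delta$.

A randomizer $K$ is *$\epsilon_l$-LDP* if the output laws satisfy $K(x)\le rK(x')$ for all $x,x'$, where $r=e^{\epsilon_l}>1$. Let $\mathcal C$ be the convex hull of these laws. The same inequality holds between any two members of $\mathcal C$. Randomized response on two or three symbols reports the true symbol with $r$ times the probability of each other symbol.

### B. Shuffled Messages

A product $\sigma_1\cdots\sigma_k$ of signed measures denotes the product measure with the order of the coordinates forgotten. This product is commutative and multilinear. We write $K_i=K(x_i)$, and $F_S=\prod_{i\in S}K_i$ for the law of the shuffled messages of a set $S$.

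Throughout, $0<\delta<1$ and $\ell=\log(4/\delta)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### C. Probabilistic Tools

A random set $M$ is *strongly Rayleigh* if $\mathbb E\prod_{i\in M}z_i\neq0$ whenever all $\operatorname{Im}z_i>0$. Examples are independent decisions with arbitrary rates, sampling without replacement, and determinantal laws [16]. We use the following known facts.

**(F1)** The strongly Rayleigh property survives conditioning on one coordinate or on $|M|=k$, and $|M|$ is distributed as a sum of independent Bernoulli variables [16]. The law of $M\setminus\{1\}$ given $1\in M$ can be coupled with the law of $M$ given $1\notin M$ so that the second set is the first plus at most one element [17, Prop. 2.2].

**(F2)** If a sum of independent Bernoulli variables has integer mean $k$, then $k$ is a mode [18].

**(F3)** If $\mathbb EX=0$ and $|X|\le h\le1$, then $\mathbb Ee^X\le\exp((1+h)\mathbb EX^2/2)$. If $T$ is a sum of independent centered variables bounded by $h$, with variance at most $V$, then Bernstein's inequality gives
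$$\Pr[|T|>y]\le2\exp\big(-y^2/(2V+2hy/3)\big).$$

**(F4)** If such a sum has variance exactly $V$, and $y/\sqrt V\to\infty$ and $hy/V\to0$, then $\Pr[T>y]\ge\exp(-(1+o(1))y^2/(2V))$. This is Kolmogorov's lower bound [20, Lemma 8.1].

## IV. Single-Message Shuffle Model With Data-Dependent Population

### A. Problem Formulation

User 1 holds $a$ or $b$, and we put $P=K(a)$ and $Q=K(b)$. The user participates with probability $s$ on $a$ and $t$ on $b$. Write
$$\Delta=s-t,\qquad c=\max\{s,t\}>0.$$

The finite set of other participants has law $\pi_1$ if user 1 participates and $\pi_0$ otherwise. These laws may depend arbitrarily on the other users' data, but not on $x_1$. Thus $x_1$ influences the others only through the participation of user 1. Messages are generated independently given the participants. The two output laws are
$$O_a=sP\,\mathbb E_{\pi_1}F_S+(1-s)\mathbb E_{\pi_0}F_S,\qquad O_b=tQ\,\mathbb E_{\pi_1}F_S+(1-t)\mathbb E_{\pi_0}F_S.$$
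The case $s=t=1$ is Definition 5 of [1]. The case $t=0$ is add/remove privacy.

Let $N$ be the total number of messages. Its law is $\mathcal P_1$ if user 1 participates and $\mathcal P_0$ otherwise. The bounds of [1] use only the law of $N$. For $s\ne t$, this information is insufficient.

**Proposition 1.** *Fix $\epsilon_l>0$, $s=1$ and $t=0$. There are populations with $\pi_0=\pi_1$ and size law $\mathrm{Binomial}(n,1/2)$, and datasets, for which binary randomized response gives $\|O_a-O_b\|_+\to1$ as $n\to\infty$.*

*Proof.* Take $n$ other users holding 0 and $n$ holding 1. Draw $Z\sim\mathrm{Binomial}(n,1/2)$, and let $Z$ users holding the bit $Z\bmod2$ participate. With probability tending to one, the majority message equals $Z\bmod 2$. Comparing it with the parity of $N$ reveals whether user 1 participated. □

We therefore need a condition on who participates. An *insertion rule* takes a set drawn from $\pi_1$ and, possibly at random, either adds one absent user other than user 1 or fails. Let $\pi_+$ be the sub-probability law of the resulting set, and put
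$$W(S)=\pi_+(S)/\pi_0(S).$$
The rule is *uniform* if, given the resulting set $S$, the inserted user is uniform in $S$.

**Definition 1.** A population is *$(\mu,v,\eta)$-smooth* at level $\delta$ if there are an insertion rule and a family $\mathcal G$ in the support of $\pi_0$ such that:

a) $\pi_0(\mathcal G)\ge1-\delta/2$ and $\pi_+(\mathcal G)\ge1-\delta/2$;

b) $|S|\ge(1-\eta)\mu$ and $|W(S)-1|\le\eta$ for all $S\in\mathcal G$;

c) $\mathbb E_{\pi_0}[e^{\theta(W-1)}\mathbf 1_{\mathcal G}]\le3e^{(1+\eta)v\theta^2/2}$ whenever $v\theta^2\le2\ell$.

### B. Privacy Amplification With Smooth Population

Define
$$\chi_2=\frac{(r-1)^2}{r},\qquad \chi(s,t)=\chi_2\max\Big\{s^2,\ t^2,\ \frac{r(s^2+t^2)+(s-t)^2}{r+2}\Big\}.$$
Then $\chi_*=\chi(1,1)$. Convexity in the smaller of $s,t$ gives
$$c^2\chi_2\le\chi(s,t)\le c^2\chi_*<2c^2\chi_2. \tag{3}$$
Moreover $\chi(s,t)=c^2\chi_*$ if $s=t$ or $r\le2$.

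**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose the population is $(\mu,v,\eta)$-smooth at level $\delta$, where*
$$\sqrt{\ell(v+r/\mu)}\le\eta\le1/C_0.$$
*Put $\chi=c^2\chi_*$, or $\chi=\chi(s,t)$ if the insertion rule is uniform. Let*
$$V=\Delta^2v+\chi/\mu,\qquad L=\log\big(4\max\{1,\sqrt V/\delta\}\big).$$
*Then, for every $\epsilon_l$-LDP randomizer and all data, $O_a$ and $O_b$ are $(\epsilon_c,\delta)$-indistinguishable with*
$$\epsilon_c=(1+C_0\eta)\sqrt{2VL}.$$

The proof uses two lemmas. The first concerns a single message.

**Lemma 1.** *Let $P,Q,\nu\in\mathcal C$. Then $|d(P-Q)/d\nu|\le r-1$, and $d(sP-tQ)/d\nu$ has variance at most $\chi(s,t)$ under $\nu$. Binary or ternary randomized response attains this variance.*

*Proof.* We have $P-Q\le(1-1/r)P\le(r-1)\nu$, and symmetrically for $Q-P$.

The pair $(dP/d\nu,dQ/d\nu)$ has mean $(1,1)$. It lies in the hexagon whose opposite pairs of vertices are
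$$(r,1),(1/r,1);\qquad(1,r),(1,1/r);\qquad(r,r),(1/r,1/r).$$
By convexity, it suffices to maximize over laws on the vertices with mean $(1,1)$.

An extreme such law has affinely independent support, with $(1,1)$ in the relative interior of its convex hull. Each of the three diagonals contains $(1,1)$. So the support is a diagonal or one of the two alternating triangles.

The diagonals give variances $s^2\chi_2$, $t^2\chi_2$ and $\Delta^2\chi_2$. The triangle $(r,1),(1,r),(1/r,1/r)$ has weights proportional to $1,1,r$. The triangle $(1/r,1),(1,1/r),(r,r)$ has weights proportional to $r,r,1$. Their variances are, respectively,
$$\chi_2\frac{r(s^2+t^2)+\Delta^2}{r+2}\qquad\text{and}\qquad\chi_2\frac{s^2+t^2+r\Delta^2}{2r+1}\le c^2\chi_2.$$
The first two diagonals are binary randomized response with $\nu=Q$ and $\nu=P$. The first triangle is ternary randomized response on three distinct inputs. □

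The second lemma reduces shuffled messages to an independent sum.

**Lemma 2.** *(a) Let $\nu_1,\dots,\nu_m$ be probability measures, let $\sigma_j\ll\nu_j$ be signed measures, and let $Y_j\sim\nu_j$ be independent. Then*
$$\Big\|\frac1m\sum_j\sigma_j\prod_{i\ne j}\nu_i\Big\|_+\le\mathbb E\Big(\frac1m\sum_j\frac{d\sigma_j}{d\nu_j}(Y_j)\Big)_+ .$$
*Equality holds if neither $\sigma_j$ nor $\nu_j$ depends on $j$.*

*(b) Let $\nu_j\in\mathcal C$, $\sigma\ll P$ and $0<u_0<1$. Put $\nu_j^u=(\nu_j-uP/r)/(1-u/r)$. For $0\le u\le u_0$, this is a probability measure with $\nu_j^u\ge(1-u)\nu_j$. With independent $Y_j\sim\nu_j^u$,*
$$\Big\|\sigma\prod_{j=1}^m\nu_j\Big\|_+\le e^{-mu_0/r}\|\sigma\|_++\sup_{0\le u\le u_0}\mathbb E\Big(\frac1m\sum_j\frac{d\sigma}{d\nu_j^u}(Y_j)\Big)_+ .$$

*Proof.* (a) Keep the order, and place $\sigma_j$ in coordinate $j$. The resulting signed measure has the displayed average as its density with respect to $\bigotimes_j\nu_j$. Forgetting the order is post-processing. It loses nothing when the density is symmetric.

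(b) The first claim follows from $P/r\le\nu_j$. Differentiating $\prod_j(\nu_j-uP/r)$ in $u$ gives
$$\sigma\prod_j\nu_j=(1-u_0/r)^m\,\sigma\prod_j\nu_j^{u_0}+\int_0^{u_0}\frac mr(1-u/r)^{m-1}\,P\Big[\frac1m\sum_j\sigma\prod_{i\ne j}\nu_i^u\Big]du.$$
The scalar weights integrate to at most one, and multiplication by $P$ is post-processing. Apply (a) to the bracket. □

*Proof of Theorem 1.* Write $\epsilon=\epsilon_c$, $\gamma=e^\epsilon$ and $\lambda=\sqrt{2L/V}$. Since $\chi\le2r$, we have $V\ell\le2\eta^2$. Hence
$$L\le\ell,\qquad\epsilon\le2\sqrt{2VL}\le4\eta.$$
No implied constant below depends on $C_0$. By symmetry, it suffices to bound $\|O_a-\gamma O_b\|_+$.

*Step 1: matching the populations.* Let $q_S(j)$ be the conditional probability that $j$ was inserted, given the result $S$. Then
$$O_a=\sum_{S\in\mathcal G}\pi_0(S)\sum_{j\in S}q_S(j)\big[sW(S)P+(1-s)K_j\big]F_{S\setminus j}+R_a,$$
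where $R_a\ge0$ has mass at most $\delta/2$ by condition a). The same decomposition holds for $O_b$. Therefore
$$\|O_a-\gamma O_b\|_+\le\frac\delta2+\sum_{S\in\mathcal G}\pi_0(S)\Big\|\sum_{j\in S}q_S(j)\,\sigma_{S,j}F_{S\setminus j}\Big\|_+ . \tag{4}$$
Here, with $\nu=K_j$ and $W=W(S)$,
$$\sigma_{S,j}=WD+\Delta(W-1)\nu-(\gamma-1)\big[tWQ+(1-t)\nu\big],\qquad D=sP-tQ-\Delta\nu. \tag{5}$$
The measure $D$ is $c$ times a difference of two members of $\mathcal C$. For example, if $s\ge t$, then $D=s[P-(tQ+\Delta\nu)/s]$.

*Step 2: passing to independent sums.* If the rule is uniform, apply Lemma 2(a) to each norm in (4), with $m=|S|$ and $u=0$.

Otherwise use convexity over $j$, and apply Lemma 2(b) with $m=|S|-1$ and $u_0=2r\ell/m$. In both cases $m\ge(1-2\eta)\mu$, so $u_0=O(\eta^2)$. Since $\|\sigma_{S,j}\|_+\le2$, the first term of Lemma 2(b) is at most $2e^{-2\ell}\le\delta/8$.

It remains to bound $\mathbb E\Lambda_+$, where $\Lambda=m^{-1}\sum_iG_i$. The $G_i$ are independent, and each is the density of a measure of the form (5) with respect to $\nu_i^u$, evaluated at a sample from $\nu_i^u$.

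*Step 3: moments.* The mean of $G_i$ is the total mass of (5). Hence
$$\mathbb EG_i\le\Delta(W-1)-(1-\eta)\epsilon.$$
For any $\nu'\in\mathcal C$,
$$\nu'-\nu_i^u=\frac{[(1-u/r)\nu'+(u/r)P]-\nu_i}{1-u/r}.$$
So $G_i-\mathbb EG_i$ is the density of $WD$ plus a linear combination of differences of members of $\mathcal C$. The absolute coefficients of this combination sum to $O(c\eta+\epsilon)$.

Lemma 1, inequality (3) and $\nu_i^u\ge(1-u)\nu_i$ now give
$$\sqrt{\operatorname{Var}G_i}\le(1+O(\eta))\sqrt\chi+O(\epsilon\sqrt r),\qquad|G_i-\mathbb EG_i|=O\big((c+\epsilon)(r-1)\big).$$
Since $\epsilon\sqrt{r/\mu}=O(\eta\sqrt V)$, it follows that $\operatorname{Var}\Lambda\le\chi/\mu+O(\eta)V$.

Using $V\ge c^2\chi_2/\mu$, we also have
$$\lambda c(r-1)/\mu\le\sqrt{2Lr/\mu}=O(\eta),\qquad\lambda\epsilon r/\mu\le4Lr/\mu=O(\eta^2).$$
Thus $\lambda|G_i-\mathbb EG_i|/m=O(\eta)$, and (F3) yields, uniformly in $j$ and $u$,
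$$\mathbb Ee^{\lambda\Lambda}\le\exp\Big(\lambda\Delta(W-1)-(1-\eta)\lambda\epsilon+\frac{\lambda^2}2\Big(\frac\chi\mu+O(\eta)V\Big)\Big).$$

*Step 4: averaging over the population.* Use $x_+\le e^{\lambda x}/(e\lambda)$. Condition c) applies with $\theta=\lambda\Delta$, because $v\lambda^2\Delta^2\le2L\le2\ell$. We obtain
$$\|O_a-\gamma O_b\|_+\le\frac{5\delta}8+\frac3{e\lambda}\exp\big((1+O(\eta))L-2(1-\eta)(1+C_0\eta)L\big).$$
For $C_0$ large enough, the exponent is at most $-L$. Also $3/(e\lambda)\le\sqrt V$ and $\sqrt Ve^{-L}\le\delta/4$. The total is below $\delta$. □

### C. Privacy Amplification With Negatively Dependent Population

Call $(\pi_0,\pi_1)$ *strongly Rayleigh* if they are the two conditional laws of a strongly Rayleigh set of all users. User 1 may then be correlated with the others. This model allows every user to multiply their participation odds by an arbitrary positive function of their own value. Such reweighting preserves the strongly Rayleigh property, and the factor of user 1 affects only $s$ and $t$.

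Let $\mu$ and $\tau^2$ be the mean and variance of $\mathcal P_0$. Let $\kappa$ be the mean of $\mathcal P_1$ minus $\mu$. Independent decisions give $\kappa=1$, and fixed-size sampling gives $\kappa=0$. **When $\kappa=0$, we redefine $\tau^2=\mu$.** Put
$$\eta_0=\sqrt{\ell\,(1/\tau^2+r/\mu)}.$$

A population is *exchangeable* if the other users form a finite pool and both $\pi_0$ and $\pi_1$ are uniform given the size of the set.

**Theorem 2.** *Let the population be strongly Rayleigh, with $\eta_0$ below a sufficiently small absolute constant. Then $0\le\kappa\le1$, and the population is $(\mu,\kappa^2/\tau^2,O(\eta_0))$-smooth at level $\delta$. Hence Theorem 1 gives $\epsilon_c=(1+O(\eta_0))\sqrt{2VL}$ with*
$$V=V_+:=\frac{\Delta^2\kappa^2}{\tau^2}+\frac{c^2\chi_*}\mu .$$
*If the population is also exchangeable, one may take*
$$V=V_-:=\frac{\Delta^2\kappa^2}{\tau^2}+\frac{\chi(s,t)}\mu .$$

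*Proof. Step 1: the insertion rule.* Suppose $\mathcal P_0(k)$ and $\mathcal P_1(k)$ are both positive. Condition on $N=k$ and use the coupling in (F1). The coupled sets have sizes $k-1$ and $k$, so exactly one user is added. At other sizes, let the rule fail. Then
$$W(S)=\mathcal P_1(k)/\mathcal P_0(k),\qquad k=|S|.$$
For an exchangeable population, inserting a uniformly chosen absent user gives the same $W$, and this rule is uniform.

*Step 2: the two size laws.* Let $\phi_0,\phi_1$ be the generating polynomials of $|S|$ under $\pi_0,\pi_1$. By (F1), $\phi_0(z)=\prod_{i\ge1}(1-\beta_i+\beta_iz)$ with $0<\beta_i\le1$.

The polynomial $\phi_0(z)+y\phi_1(z)$ has no zero with $\operatorname{Im}y>0$ and $\operatorname{Im}z>0$. Hence $\operatorname{Im}(\phi_1/\phi_0)\le0$ on the upper half-plane. By the classical representation of rational Pick functions,
$$\phi_1(z)/\phi_0(z)=-Az+w_0+\sum_i\frac{A_i}{z-z_i},\qquad A,A_i\ge0,$$
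where the $z_i$ are roots of $\phi_0$. Positivity as $z\to+\infty$ forces $A=0$ and $w_0\ge0$. Setting $\beta_0=0$, we get
$$\phi_1(z)=\sum_{i\ge0}w_i\frac{\phi_0(z)}{1-\beta_i+\beta_iz},\qquad w_i\ge0,\quad\sum_iw_i=1.$$

Thus $\mathcal P_0$ is the law of $\sum_iZ_i$ with independent $Z_i\sim\mathrm{Bernoulli}(\beta_i)$. The law $\mathcal P_1$ arises by choosing $i$ with probability $w_i$ and setting $Z_i=1$. In particular,
$$\kappa=\sum_iw_i(1-\beta_i)\in[0,1].$$
If $\kappa=0$, the two laws coincide and $W=1$.

*Step 3: the ratio $W$.* Assume $\kappa>0$. Consider any Bernoulli sum with probabilities $p(k)$, mean $\mu'$ and variance $\tau'^2$. Tilting $p(k)$ by $z^k$ gives another Bernoulli sum, with mean $m(z)$. A success probability $\beta$ changes by $\beta(1-\beta)(z-1)/(1+\beta(z-1))$. Hence
$$\tau'^2(1-1/z)\le m(z)-\mu'\le\tau'^2(z-1).$$
If $|k-\mu'|+1<\tau'^2$, we can therefore solve both $m(z)=k-1$ and $m(z)=k$. Applying (F2) to these two tilts shows that $p(k-1),p(k)>0$ and
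$$1+\frac{k-1-\mu'}{\tau'^2}\le\frac{p(k-1)}{p(k)}\le\Big(1-\frac{k-\mu'}{\tau'^2}\Big)^{-1}.$$

Let $\rho_i$ be this ratio for the sum with $Z_i$ omitted, and put $x=(k-\mu)/\tau^2$. For $|x|\le1/4$ we obtain $\rho_i-1=x+O(x^2+\tau^{-2})$. Conditioning on $Z_i$ gives $W=\sum_iw_i\rho_i/(1+\beta_i(\rho_i-1))$. Therefore
$$W-1=\sum_i\frac{w_i(1-\beta_i)(\rho_i-1)}{1+\beta_i(\rho_i-1)}=\kappa\big[x+O(x^2+\tau^{-2})\big]. \tag{6}$$
The final estimate also holds trivially when $\kappa=0$.

*Step 4: smoothness.* Let $\mathcal G$ consist of the sets in the support of $\pi_0$ with $\big||S|-\mu\big|\le3\tau\sqrt\ell$. The two size laws can be coupled to differ by at most one, so Bernstein's inequality gives a). Condition b) follows from $\tau^2\le\mu$ and (6), since $|x|\le3\eta_0$ on $\mathcal G$.

For c), suppose $\kappa^2\theta^2/\tau^2\le2\ell$. By (6), on $\mathcal G$,
$$\theta(W-1)\le h\big||S|-\mu\big|+O(\eta_0),\qquad h=(1+O(\eta_0))\,|\theta|\kappa/\tau^2=O(\eta_0).$$
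Apply $e^{|y|}\le e^y+e^{-y}$ and (F3). The expectation in c) is at most $2e^{O(\eta_0)}e^{(1+h)h^2\tau^2/2}$, as required. □

### D. Privacy Amplification With Binomial, Poisson and Exchangeable Population

When $s=t=1$, the law $\pi_0$ does not affect the outputs. We may define it by adding one fictitious user to a sample of $\pi_1$, which gives $W=1$ and $v=0$. Theorem 1 then needs only a lower-tail bound on $N$, whatever the correlations.

For a binomial or Poisson size with mean $\mu$, and $r\ell/\mu$ sufficiently small, this gives
$$\epsilon_c=\big(1+O(\sqrt{r\ell/\mu})\big)\sqrt{2\chi_*L/\mu}.$$
The constant $4r(r-1)^2/(r+1)^2$ in (1) exceeds $\chi_*$ for every $r>1$, and their ratio tends to 2 as $r\to\infty$.

For general $s,t$, suppose the other users decide independently with a common rate $\alpha<1$. When $\eta_0$ is small, Theorem 2 gives
$$V=\frac1\mu\Big(\frac{(s-t)^2}{1-\alpha}+\chi(s,t)\Big).$$

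For add/remove privacy, no size assumption or approximation is needed. Let $X_k\sim\mathrm{Binomial}(k,1/(r+1))$ and
$$H_k=\frac{rX_k+(k-X_k)/r}{k}\quad(k\ge1),\qquad H_0=1.$$

**Theorem 3.** *Let the population be exchangeable, with arbitrary size laws, and let $t=0$. For all $\epsilon_l>0$ and $\gamma\ge0$,*
$$\max\|O_a-\gamma O_b\|_+=\sum_k\mathbb E\big(s\mathcal P_1(k)H_k+(1-s-\gamma)\mathcal P_0(k)\big)_+,$$
$$\max\|O_b-\gamma O_a\|_+=\sum_k\mathbb E\big((1-\gamma+\gamma s)\mathcal P_0(k)-\gamma s\mathcal P_1(k)H_k\big)_+ .$$
*The maxima are over all $\epsilon_l$-LDP randomizers and data, with the population held fixed. Both are attained by binary randomized response when all other users hold the bit opposite to $a$.*

*Proof.* Different message counts contribute additively. The contributions of $k=0$ and of the count at which everyone participates are immediate, using $\mathbb EH_k=1$.

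For any other $k$, let $S$ be a uniform $k$-subset of the pool. The parts of $O_a$ and $O_b$ with $k$ messages are
$$\mathbb E_S\Big[\frac1k\sum_{j\in S}\big(s\mathcal P_1(k)P+(1-s)\mathcal P_0(k)K_j\big)F_{S\setminus j}\Big]\qquad\text{and}\qquad\mathcal P_0(k)\,\mathbb E_SF_S.$$
Convexity and Lemma 2(a) bound each contribution by the claimed expression, with $H_k$ replaced by the average of the independent ratios $(dP/dK_j)(Y_j)$.

Each ratio has mean one and lies in $[1/r,r]$. Replacing it by the mean-one law on the two endpoints can only increase the expectation of a convex function. Doing so for every $j$ produces $H_k$. For the stated randomizer and data, every step is an equality. □

### E. Privacy Amplification With Interacting Population

Users may also attract one another. Suppose $n$ other users follow an Ising law that is independent of user 1:
$$\pi_0(S)=\pi_1(S)\propto\exp\Big(\sum_{i\in S}h_i+\sum_{\{i,j\}\subseteq S}J_{ij}\Big),\qquad|h_i|+\sum_j|J_{ij}|\le B\ \text{ for all } i.$$
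The constant $B$ is arbitrary, so no high-temperature assumption is made.

**Theorem 4.** *If $r\ell/n$ is below a positive constant depending only on $B$, then every $\epsilon_l$-LDP randomizer gives $(\epsilon_c,\delta)$-indistinguishable outputs with*
$$\epsilon_c=O_B\Big(\sqrt{(\Delta^2+c^2\chi_2)\,\ell/n}\Big).$$

*Proof.* Constants in this proof may depend on $B$. For $j\notin S$, put
$$o_j(S)=\pi_0(S\cup j)/\pi_0(S)\in[e^{-B},e^B],\qquad R(S)=\sum_{j\notin S}o_j(S).$$
Insert $j$ with probability $o_j(S)/R(S)$, failing only on the full pool. Then $W(S)=\sum_{j\in S}1/R(S\setminus j)$.

Adding one user changes $R$ by at most $(1+B)e^B$. It therefore changes $X(S)=|S|-R(S)$ by at most a constant $A$. Reindexing the sum shows that, for every function $f$,
$$\mathbb E\,|S|f(S)=\mathbb E\sum_{j\notin S}o_j(S)f(S\cup j).$$
Taking $f=e^{\theta X}$ with $|\theta|\le1/A$ gives
$$|\mathbb EXe^{\theta X}|=\Big|\mathbb E\sum_{j\notin S}o_j(S)\big(e^{\theta X(S\cup j)}-e^{\theta X(S)}\big)\Big|\le2Ae^Bn|\theta|\,\mathbb Ee^{\theta X}.$$
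Integrating in $\theta$ yields $\mathbb Ee^{\theta X}\le\exp(Ae^Bn\theta^2)$.

Hence $\mathcal G=\{|X|\le A'\sqrt{n\ell}\}$ satisfies a) for a large constant $A'$. For $\pi_+$, we use that insertion moves $X$ by at most $A$.

Since $R\ge e^{-B}(n-|S|)$, both $R$ and $|S|$ are at least $\mu:=n/(2+2e^B)$ on $\mathcal G$. There $W=|S|/R+O(1/n)$, and so
$$|W-1|=O\big((|X|+1)/n\big).$$
Together with the exponential moment bound, this gives b) and c) with $v=\Theta(1/n)$ and $\eta=\Theta(\sqrt{r\ell/n})$. Apply Theorem 1. □

## V. Optimality

In this section, the population is held fixed while the randomizer and the data are chosen.

**Theorem 5.** *Consider a sequence of strongly Rayleigh populations and parameters with $\eta_0\to0$ and $L=\log(4\sqrt{V_+}/\delta)\to\infty$.*

*a) For each population, binary or ternary randomized response, with all other users holding one value, requires $\epsilon_c\ge(1-o(1))\sqrt{2V_-L}$.*

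*b) There are populations with the same size laws and smoothness parameters for which one of these randomizers, on suitable data, requires $\epsilon_c\ge(1-o(1))\sqrt{2V_+L}$.*

By (3), $V_+<2V_-$. So in this regime Theorem 2 is within $\sqrt2+o(1)$ of optimal for every population it covers. Its leading constant is optimal for exchangeable populations, for $s=t$, and for $r\le2$. Part b) shows that the general constant in Theorem 1 cannot be lowered.

*Proof.* In a), give all other users the same message law $\nu_0$, and set $\nu=\nu_0$.

In b), add a special user who holds $b$ if $s\ge t$, and $a$ otherwise. Let $\nu$ be that user's message law. When $N=k\ge1$, the participants are $k-1$ fixed users with law $\nu_0$, together with user 1 or, if user 1 is absent, the special user. Inserting the special user gives $W=\mathcal P_1(k)/\mathcal P_0(k)$, so the smoothness parameters are unchanged. In (5), we now have $D=c(P-Q)$.

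By Lemma 1, we can choose the randomizer and inputs so that $f=dD/d\nu_0$ has variance $\chi=\chi(s,t)$ in a), and $\chi=c^2\chi_*$ in b). Let $V$ be $V_-$ or $V_+$ accordingly.

Fix $\xi\in(0,1/2)$, and put $\epsilon=(1-2\xi)\sqrt{2VL}$ and $\gamma=e^\epsilon$. In both cases, for $k\ge1$ with $\mathcal P_0(k)>0$, the part of $O_a-\gamma O_b$ with $k$ messages is $\mathcal P_0(k)\,\sigma\nu_0^{k-1}$, where $\sigma$ is given by (5).

Draw $N\sim\mathcal P_0$ and independent $Y_j\sim\nu_0$. A bar denotes the average over $Y_1,\dots,Y_N$ of a density with respect to $\nu_0$. The equality case of Lemma 2(a) gives
$$\|O_a-\gamma O_b\|_+\ge\mathbb E[\Lambda_+\mathbf 1_{N\ge1}],$$
$$\Lambda=W\bar D+\Delta(W-1)\bar\nu-(\gamma-1)\big(tW\bar Q+(1-t)\bar\nu\big).$$

By Bernstein's inequality, the following bounds all hold except with probability $8e^{-2L}$:
$$|N-\mu|\le3\tau\sqrt L,\qquad|\bar D|\le3\sqrt{\chi L/\mu},\qquad|\bar\nu-1|,\,|\bar Q-1|\le3\sqrt{rL/\mu}.$$
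On this event, (6) and $\eta_0\to0$ imply
$$\Lambda=T-\epsilon+o(\sqrt{VL}),\qquad T=\frac{\Delta\kappa(N-\mu)}{\tau^2}+\frac1\mu\sum_{j\le N}f(Y_j).$$

With the Bernoulli variables $Z_i$ of Theorem 2, $T$ has the law of
$$\sum_i\Big[\frac{\Delta\kappa(Z_i-\beta_i)}{\tau^2}+\frac{Z_if(Y_i)}\mu\Big].$$
The summands are independent and centered, and their variances sum to $V$. Each is bounded by $\sqrt V(1/\tau+\sqrt{r/\mu})=o(\sqrt{V/L})$. By (F4),
$$\Pr\big[T>(1-\xi)\sqrt{2VL}\big]\ge e^{-((1-\xi)^2+o(1))L}.$$

When both events occur, $\Lambda\ge\sqrt{V_+}$ far enough along the sequence. Hence, eventually,
$$\|O_a-\gamma O_b\|_+\ge\sqrt{V_+}\big(e^{-((1-\xi)^2+o(1))L}-8e^{-2L}\big)>4\sqrt{V_+}\,e^{-L}=\delta.$$
Since $\xi$ is arbitrary, both claims follow. □

## VI. Population With Known Mean and Variance

We return to $s=t=1$ with arbitrary correlations. Now $\mu$ and $\tau^2$ denote the mean and variance of $N-1$, and nothing else is assumed. Theorem 3 of [1] applies only if $\mu>2(r-1)/\delta$. We remove this restriction and identify the critical variance.

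For $0\le\epsilon\le\epsilon_l$, let $d_m(\epsilon)$ be the supremum of $\|O_a-e^\epsilon O_b\|_+$ over randomizers and data, with exactly $m$ other users. Let $d(\epsilon)$ be the same supremum, taken also over all populations with the given mean and variance. Put
$$p=\frac{\tau^2}{\mu^2+\tau^2},\qquad m_1=\mu+\frac{\tau^2}\mu,\qquad\zeta=(8r/\mu)^{1/4},\qquad m_0=\lceil(1-\zeta)\mu\rceil.$$

**Theorem 6.** *If $\mu>8r$, then*
$$d(\epsilon)\le p\,\frac{r-e^\epsilon}{r+1}+d_{m_0}(\epsilon).$$
*If $m_1$ is an integer, then*
$$d(\epsilon)\ge\max\Big\{p\,\frac{r-e^\epsilon}{r+1},\ (1-p)\,d_{m_1}(\epsilon)\Big\}.$$

*Proof.* We use the clone decomposition of [5]. The probability measures $U=(rP-Q)/(r-1)$ and $U'=(rQ-P)/(r-1)$ satisfy
$$P-e^\epsilon Q\le\frac{r-e^\epsilon}{r+1}(U-U'),\qquad K_i\ge\frac{U+U'}{2r}.$$
In particular $d_0=(r-e^\epsilon)/(r+1)$, with equality for binary randomized response.

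Among $m$ other users, the number $C$ who sample from $(U+U')/2$ is $\mathrm{Binomial}(m,1/r)$. The positive coefficients of $(U-U')((U+U')/2)^C$ sum to
$$2^{-C}\binom C{\lfloor C/2\rfloor}.$$
This is at most $(C+1)^{-1/2}$, and at most $1/2$ when $C\ge1$. We have $\mathbb E(C+1)^{-1}\le r/(m+1)$ and $\Pr[C\ge1]\ge m/(r+m)$. Therefore
$$d_m\le d_0\min\Big\{1-\frac m{2(r+m)},\ \sqrt{\frac r{m+1}}\Big\}.$$

For $m\le\mu/8$, the first entry is at most $1-2m/\mu$. For $\mu/8<m<m_0$, the second is at most $\zeta^2$. In either range with $m<m_0$, it follows that
$$d_m\le d_0(1-m/\mu)^2\le d_0(1-m/m_1)^2.$$
Adding a user is post-processing, so $d_m$ is nonincreasing in $m$. Thus, for every $m$,
$$d_m\le d_0(1-m/m_1)^2+d_{m_0}.$$
This is the quadratic from Cantelli's inequality, and $\mathbb E(1-(N-1)/m_1)^2=p$. Averaging over the participating set proves the upper bound.

For the lower bound, let $N-1$ equal $0$ with probability $p$ and $m_1$ otherwise. This law has the required moments, and the two message counts contribute additively. □

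To see the threshold, fix $\epsilon_l$ and $\xi\in(0,1)$. Let $\mu\to\infty$ with $\ell=o(\mu)$ and $\delta\sqrt\mu\to0$.

- If $p\tanh(\epsilon_l/2)\le(1-\xi)\delta$, apply Theorem 1 to $m_0$ users at level $\xi\delta$. Then
$$\epsilon_c=(1+o(1))\sqrt{\frac{2\chi_*}{\mu}\log\frac1{\delta\sqrt\mu}}$$
suffices. By Theorem 5, a fixed population does no better in the worst case.
- If $p\tanh(\epsilon_l/2)\ge(1+\xi)\delta$ and $m_1$ is an integer, every guarantee based only on $\mu$ and $\tau^2$ has $e^{\epsilon_c}\ge1+\xi(r-1)/(1+\xi)$, however large $\mu$ is.

## VII. Conclusion

This work extended privacy amplification with a random population to participation that depends on private data and is correlated across users. For large smooth populations, hiding participation adds the single term $(s-t)^2v$ to the variance that governs $\epsilon_c$. We computed this term for strongly Rayleigh populations and bounded it for Ising populations. We also gave the exact add/remove curve for exchangeable populations and a sharp mean–variance threshold for value privacy.

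*Discussion:* We did not compute the constant $C_0$, so Theorem 1 identifies the leading term but is not a numerical accountant. Theorem 3 can be evaluated directly. For non-exchangeable strongly Rayleigh populations with $s\ne t$ and $\epsilon_l>\log2$, a gap of at most $\sqrt2$ remains. The optimal constant for Ising populations is also open.
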